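# Counting the Universe in Joint Object Matching: A Sharp Percolation Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint matching of $n$ partially similar objects usually begins by estimating the number $m$ of distinct elements that they contain. Chen, Guibas and Huang showed that a spectral method finds $m$ exactly when the fraction $p_{\rm true}$ of correct input maps is at least of order $\log^2(mn)/(p_{\rm set}\sqrt{np_{\rm obs}})$. Here $p_{\rm set}$ is the fraction of the universe present in each object, and $p_{\rm obs}$ is the fraction of object pairs that are matched.

This paper determines how far that guarantee can be improved, for fixed $p_{\rm set}<1$ and map graphs of polynomial degree. Suppose that the outliers are uniformly random. If $m\ll n^2p_{\rm obs}$, then $m$ can be found exactly without a single correct map. For larger universes, up to $m=e^{o(n)}$, there is a sharp threshold at $np_{\rm obs}p_{\rm true}p_{\rm set}=1$. Above it, $m$ can be found exactly. Below it, the correct maps are asymptotically useless for counting even if an oracle identifies them: no estimator beats a capture–recapture formula, even in the leading constant. For arbitrary outliers obeying the mean condition of Chen, Guibas and Huang, and $m\ge n^{1+\Omega(1)}$, we locate the threshold within a constant factor. The lower bounds rest on a new fact about percolation: the pooled clusters of $m$ independent subcritical percolations on a random graph do not reveal $m$ once $m\ge n^{1+\Omega(1)}$.

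## 1 Introduction

A collection of images of one scene shows many physical points, each of which is visible in only some images. Joint matching reconstructs this universe of points from noisy pairwise maps. The MatchLift method of Chen, Guibas and Huang [1] does so in two steps. It first estimates the universe size $m$ from an eigenvalue gap, and then solves a semidefinite program whose conic constraint contains $m$. The exact value matters, since any underestimate makes the ground truth infeasible.

Theorem 1 of [1] guarantees that the first step is exact when
$$p_{\rm true}\ge \frac{c\log^2(mn)}{p_{\rm set}\sqrt{np_{\rm obs}}}.\tag{1}$$
This leaves three questions open.

1. **Need for Correct Maps:** Must any of the input be correct in order to count the elements?
2. **Location of the Threshold:** When correct maps are needed, how many?
3. **Accuracy below the Threshold:** When exact counting is impossible, what is the smallest achievable error?

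### 1.1 Contributions

The answers depend on two quantities:
$$\theta:=np_{\rm obs}p_{\rm true}p_{\rm set},\qquad \sigma:=\frac{1-p_{\rm set}}{p_{\rm set}}\sqrt{\frac{2m}{n^2p_{\rm obs}}}.\tag{2}$$
The first is, asymptotically, the mean number of matches that a point receives from correct maps.

1. **Lower Bound:** For $\theta<1$ and uniform outliers, the optimal error is that of a rounded Gaussian with standard deviation $\sigma$. This is the main result.
2. **Algorithms:** A linear-time estimator attains this error. For $\theta>1$, a second estimator counts large universes exactly. With all pairs observed, the requirement $p_{\rm true}\ge n^{-1/2+o(1)}$ in (1) thus drops to $(1+o(1))/(np_{\rm set})$, and for $m\gg n^2$ it can drop no further.
3. **General Outliers:** Under the mean condition of [1] alone, the threshold for $m\ge n^{1+\Omega(1)}$ still lies at $\theta=\Theta(1)$.

### 1.2 Prior Art

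- **Object Matching.** Later work has sharpened the recovery theory for full permutations [2, 3, 4] and for pairwise differences [5]. In those settings $m$ is known. Detecting bad maps through inconsistent cycles is an established idea [6], with guarantees for partial maps in [7], and our second estimator uses it. We know of no earlier lower bound for estimating the universe size in the model of [1].
- **Counting Communities.** The number of communities in a block model can be estimated spectrally [8]. Rush, Skerman, Wein and Yang [9] gave low-degree evidence that counting planted communities is as hard as finding them. Our lower bounds are information-theoretic, and in our model counting is strictly easier than exact matching.
- **Population Size Estimation.** Our first estimator is a pooled capture–recapture ratio in the tradition of Petersen, Lincoln and Schnabel [10]. What is new is its validity under corruption and its optimality. Klusowski and Wu [11] estimate the number of components of a graph from a sampled subgraph. That is a related problem with a different observation model.

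### 1.3 Organization

Section 2 sets up the problem and Section 3 describes the estimators. Section 4 gives the model and the theorems, and Section 5 concludes. All proofs are in the appendices.

## 2 Problem Formulation and Preliminaries

### 2.1 Terminology

- **Object.** Object $i$ is a set $\mathcal S_i\subseteq[m]$ of size $m_i$. Its members are its *points*. We write $V_s=\{i:s\in\mathcal S_i\}$.
- **Partial Map.** A partial map is a matching between the points of two objects. Its pairs are called *matches*.
- **Map Graph.** The graph $\mathcal G$ on $[n]$ records the pairs with an input map. Its subgraph $H$ records the uncorrupted maps.

### 2.2 Input and Output

- **Input.** We observe $\mathcal G$ and the partial maps on its edges. The points of each object are listed in an independent uniformly random order, so their names in $[m]$ are hidden.
- **Output.** We seek an estimate $\hat m$ of $m$.

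Throughout, $q:=p_{\rm set}\in(0,1)$ is fixed and $n\to\infty$, while $m,p_{\rm obs},p_{\rm true}$ may depend on $n$. We put $D:=np_{\rm obs}p_{\rm true}$, so that $\theta=Dq$, and $\bar E:=n^2p_{\rm obs}/2$. "With high probability" (w.h.p.) means with probability $1-o(1)$.

## 3 Methodology

### 3.1 Capture–Recapture

Let $T_e$ be the number of matches on the edge $e=ij$. A correct map has about $m_im_j/m$ matches, and so does an outlier. One can therefore estimate $m$ without telling them apart.

> **Algorithm 1.** Output the integer nearest to $\tilde m:=\sum_{ij\in\mathcal G}m_im_j\big/\sum_{e\in\mathcal G}T_e$.

### 3.2 Counting Giant Components

When $\theta>1$, the correct maps join a positive fraction of the copies of each element into one component. It then suffices to identify enough correct maps. The constant $\gamma>0$ below is fixed in Appendix C.

> **Algorithm 2.**
> 1. For each cycle of $\mathcal G$ of length at most $\ell:=\lfloor\log n/\log(1/q)\rfloor$, compose the input maps around it. Accept the cycle if the composition has at least $\log^2n$ fixed points.
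> 2. Form a graph on all points, using the matches of the maps that lie on accepted cycles.
> 3. Output the number of its components that have at least $\gamma n$ points.

The running time is $m\,n^{O(\log n)}$.

## 4 Theoretical Guarantees: Limits of Exact Counting

### 4.1 Randomized Model

We use the model of [1]. Each element joins each object with probability $q$, each pair of objects is observed with probability $p_{\rm obs}$, and each observed map is uncorrupted with probability $p_{\rm true}$. All these choices are independent, so $H\sim G(n,D/n)$. We consider three assumptions on the remaining maps.

- **Uniform outliers.** Each is the restriction to $\mathcal S_i\times\mathcal S_j$ of an independent uniform permutation of $[m]$. This is the basic example in [1].
- **Permutation outliers.** Each is the restriction of a permutation of $[m]$. The permutations are arbitrary, provided that they, $\mathcal G$ and $H$ are jointly independent of the sets.
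- **Mean condition.** Given the sets and graphs, the outliers are independent, and each contains any specified match with probability $1/m$. This is the hypothesis stated in [1].

The first assumption is a special case of each of the other two.

### 4.2 Main Theorems: The Counting Threshold

Fix $\varepsilon,\eta\in(0,1)$, and let $\Phi$ be the standard normal distribution function.

**Theorem 1 (Counting without Correct Maps).** *Let $n^2p_{\rm obs}\to\infty$, and let $p_{\rm true}\in[0,1]$ be arbitrary. For permutation outliers, $\tilde m-m=O_{\mathbb P}(\sigma)$. Under the mean condition, $\tilde m-m=O_{\mathbb P}(m/(n\sqrt{p_{\rm obs}}))$.*

*Proof.* See Appendix A.

The lower bounds compare nearby universe sizes. We write $\mathbb P_{m'}$ for the model with $m'$ elements and all other parameters unchanged.

**Theorem 2 (Optimal Error below the Threshold).** *Consider uniform outliers with $np_{\rm obs}\ge n^\eta$ and $\theta\le1-\varepsilon$. For all integers $h=h_n\ge0$ and every estimator, even one that is given $H,p_{\rm set},p_{\rm obs},p_{\rm true}$,*
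$$\min_{m\le m'\le m+\sqrt m}\mathbb P_{m'}\big(|\hat m-m'|\le h\big)\le2\Phi\Big(\frac{h+1/2}{\sigma}\Big)-1+o(1).$$
*Algorithm 1 attains this bound up to $o(1)$.*

*Proof.* See Appendix B.

**Theorem 3 (Exact Counting above the Threshold).** *Consider uniform outliers with $\theta\ge1+\varepsilon$, $m\ge n\log^3n$ and $\log m=o(n)$. For a suitable $\gamma=\gamma(\varepsilon,q)$, Algorithm 2 returns $m$ w.h.p.*

*Proof.* See Appendix C.

**Theorem 4 (General Outliers).** *Let $m\ge n^{1+\eta}$.*

*(a) If $\theta\le1-\varepsilon$, there is an outlier rule obeying the mean condition under which every estimator has $\min_{m\le m'\le m+\sqrt m}\mathbb P_{m'}(\hat m=m')=o(1)$.*

*(b) If $\theta\ge C(\eta,q)$ and $\log m=o(n)$, then one estimator, given $q$ and $D$, returns $m$ w.h.p. for all outliers obeying the mean condition.*

*Proof.* See Appendix D.

These results have the following consequences.

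1. **Phase Diagram.** Take uniform outliers, $np_{\rm obs}\ge n^\eta$ and $\log m=o(n)$. The best probability of an exact count has the following limits.

| | $\sigma\to0$ | $\sigma\to\sigma_0\in(0,\infty)$ | $\sigma\to\infty$ |
|---|---|---|---|
| $\theta\le1-\varepsilon$ | $1$ | $2\Phi(1/(2\sigma_0))-1$ | $0$ |
| $\theta\ge1+\varepsilon$ | $1$ | $1$ | $1$ |

2. **An All-or-Nothing Transition.** The optimal error does not depend on $p_{\rm true}$ anywhere below the threshold. It falls from order $\sigma$ to zero as $\theta$ crosses $1$.
3. **Dependence on the Outlier Law.** With all pairs observed, counting needs no correct maps for $m\ll n^2$ under permutation outliers, and for $m\ll n$ under the mean condition. Both exponents are optimal.

### 4.3 Comparison with Prior Approaches

- **Spectral Estimation.** Condition (1) reads $\theta\ge c\sqrt{np_{\rm obs}}\log^2(mn)$. Theorems 3 and 4(b) replace the right side by a constant, at the price of superpolynomial time. For uniform outliers most of the gain is available in polynomial time. If $D\ge n^\alpha$ for a fixed $\alpha>0$, standard neighborhood growth shows that w.h.p. every edge of $H$ lies on a cycle of $H$ of length $O(1/\alpha)$. Algorithm 2 then retains the same maps with $\ell=O(1/\alpha)$.
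- **Counting by Matching.** One can read $m$ off an exactly recovered matching. Under uniform outliers, exact matching requires every object to have a correct map, which forces $D\ge(1-o(1))\log n$. Theorem 3 applies with $D$ bounded, when a constant fraction of the objects have no correct map at all.

## 5 Conclusions

Under uniform outliers, a small universe can be counted from the sizes of the input maps alone. A large one can be counted exactly if and only if the correct matches percolate.

Several cases are not settled here: the critical window $\theta\to1$, vanishing $p_{\rm set}$, and polynomial running time near the threshold. Under the mean condition alone, the sharp constant and the range $n\sqrt{p_{\rm obs}}\le m\le n^{1+o(1)}$ also remain open.

## Appendix A: Proof of Theorem 1

Put $W_e=T_e-m_im_j/m$, $W=\sum_eW_e$ and $B=\sum_{ij\in\mathcal G}m_im_j/m$. Then $\tilde m-m=-mW/(B+W)$.

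We have $\mathbb EB\sim\bar Emq^2$. Each summand of $B$ is at most $m$, and summands on disjoint pairs are independent. Hence $\operatorname{Var}B=O(m^2(n^2p_{\rm obs}+n^3p_{\rm obs}^2))$, and $B=(1+o_{\mathbb P}(1))\bar Emq^2$.

Suppose that the map on $e=ij$ is the restriction of a permutation matrix $P_e$. This includes correct maps, for which $P_e=I$. Let $x_{is}=\mathbf 1\{s\in\mathcal S_i\}-q$. The matrix with entries $P_e(s,t)-1/m$ has zero row and column sums, so
$$W_e=\sum_{s,t}\big(P_e(s,t)-1/m\big)x_{is}x_{jt}.$$
Given the graphs and permutations, these variables are centered and pairwise uncorrelated, with
$$\mathbb EW_e^2=(m-1)q^2(1-q)^2.\tag{3}$$
Thus $\mathbb EW^2=O(\bar Em)$ for permutation outliers.

Under the mean condition, the outlier terms are conditionally independent, centered and bounded by $m$. This gives $\mathbb EW^2=O(\bar Em^2)$.

In both cases $W=o_{\mathbb P}(B)$, and the theorem follows from
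$$\tilde m-m=-(1+o_{\mathbb P}(1))\,W/(\bar Eq^2).\qquad\square\tag{4}$$

## Appendix B: Proof of Theorem 2

A *cluster* is a nonempty vertex set that is connected in $H$. The correct maps split the copies of an element $s$ according to the components of $H[V_s]$. They reveal the multiset of all these components, pooled over $s$. They reveal nothing else, because the labelled maps can be generated from this multiset by ordering the points at random. The main step is to show that the multiset hides one additional element.

**Proposition 1 (Hiding an Element).** *Let $H\sim G(n,D/n)$ with $Dq\le1-\varepsilon$. Given $H$, let $\mathcal L_m$ be the law of the pooled multiset of components of $m$ independent site percolations of density $q$. For each fixed $\eta>0$, w.h.p. $H$ satisfies*
$$d_{\rm TV}(\mathcal L_m,\mathcal L_{m+1})\le\sqrt{n^{1+\eta}/m}\qquad\text{for all }m\ge1.$$

The exponent of $n$ cannot be lowered below $1$, since the total number of points distinguishes $m$ from $m+1$ when $m\ll n$.

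The idea is to hand the components of the extra element to other elements. A small component can go to an element that is absent from its neighborhood. Near criticality, a large component may have no such host, and it may occur in no other element. We therefore insert it by evicting small components from a host, and hide the insertion by averaging over its shape.

### B.1 Preliminaries and Notation

Fix $H$, and let $\omega\subseteq[n]$ contain each vertex independently with probability $q$. The components of $\omega$ are those of $H[\omega]$. For a cluster $C$, let $N[C]$ be its closed neighborhood and $\partial C=N[C]\setminus C$. Then $C$ is a component of $\omega$ with probability
$$\pi(C)=q^{|C|}(1-q)^{|\partial C|}.$$

Introduce a variable $z_C$ for each cluster, and let $z^\omega$ be the product of $z_C$ over the components of $\omega$. A signed measure on multisets is then a polynomial, and convolution is multiplication. We also allow negative exponents. Let $\|\cdot\|$ be the $\ell_1$ norm of the coefficients, and define
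$$\mu=\mathbb Ez^\omega,\qquad[f]=\mathbb E\big(f(\omega)z^\omega\big),\qquad\|\xi\|_{(k)}=\|\xi\mu^k\|.$$
Thus $\mathcal L_m=\mu^m$, and we must bound $\|\mu-1\|_{(m)}$.

The seminorm $\|\xi\|_{(k)}$ is nonincreasing in $k$, and does not increase when $\xi$ is multiplied by a probability measure. It also satisfies $\|\xi\xi'\|_{(k+k')}\le\|\xi\|_{(k)}\|\xi'\|_{(k')}$.

For independent copies $\omega_0,\dots,\omega_k$ of $\omega$, symmetry gives $[f]\mu^k=\mathbb E\big(\frac1{k+1}\sum_jf(\omega_j)\prod_lz^{\omega_l}\big)$. Consequently,
$$\|[f]\|_{(k)}\le\sqrt{\mathbb Ef^2/k}\qquad\text{whenever }\mathbb Ef=0.\tag{5}$$

Fix a small $\delta>0$ and put $L=\delta\log n$. We write $a\lesssim b$ if $a\le n^{c\delta}b$ for large $n$, where $c$ depends only on $q$. We use the following terms.

- A cluster is *small* if $|N[C]|\le L$, and *large* otherwise. Subclusters of small clusters are small.
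- $Q_C$ is the event that no large component of $\omega$ meets $N[C]$. It is decreasing, and it depends only on the vertices within distance $L+1$ of $C$.
- Given a constant $K$, a cluster is *tame* if $|N[C]|\le K\log n$ and $\mathbb P(Q_C)\ge n^{-\delta}$.
- Given a constant $K_1$, a set $X\subseteq[n]$ is *regular* if each of its components $C$ is tame and at most $K_1$ vertices of $\partial C$ are adjacent to other large components of $X$.

**Lemma 1.** *There are constants $K,K_1$ such that w.h.p. $H$ has both of the following properties.*

*(a) Every ball of radius $2L+2$ has $\lesssim1$ vertices.*

*(b) The set $\omega$ is regular with probability $1-o(1)$.*

*Proof.* See Appendix E.1.

**Lemma 2.** *Let $\alpha_1,\dots,\alpha_r,\beta$ be probability measures. Suppose that $\|\sum_{j\in I}(\alpha_j-\beta)\|_{(k)}\le a\sqrt{|I|}$ for all $I\subseteq[r]$. Then $\|\prod_j\alpha_j-\beta^r\|_{(k)}\le2a\sqrt r$.*

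*Proof.* See Appendix E.2.

**Lemma 3.** *Let $C_1,\dots,C_r$ be small clusters, with repetitions allowed. Suppose that every vertex lies in $\lesssim1$ of the sets $N[C_j]$. Then $\|\prod_jz_{C_j}-1\|_{(2k+2)}\lesssim\sqrt{n/k}$ for $k\ge n$.*

*Proof.* See Appendix E.3.

### B.2 Proof of Proposition 1

Fix $H$ as in Lemma 1, and let $k\ge n$. Let $X$ be a copy of $\omega$, representing the extra element. In Steps 1 and 2 we fix a regular value of $X$, with large components $C_1,\dots,C_r$.

**Step 1: Selecting hosts.** Let $f_j=\mathbf 1_{Q_{C_j}}/\mathbb P(Q_{C_j})$ and $\alpha_j=[f_j]$. By tameness, $\operatorname{Var}f_j\le n^\delta$.

The variables $f_j$ and $f_l$ are independent unless $C_j$ and $C_l$ are within distance $2L+2$. The components are disjoint and have at most $K\log n$ vertices each. By Lemma 1(a), each $j$ therefore has $\lesssim1$ such indices $l$. Hence $\operatorname{Var}\sum_{j\in I}f_j\lesssim|I|$ for every $I$. By (5) and Lemma 2,
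$$\Big\|\prod_j\alpha_j-\mu^r\Big\|_{(k)}\lesssim\sqrt{n/k}.\tag{6}$$

**Step 2: Inserting the large components.** For a tame cluster $C$, define
$$\omega^C=(\omega\setminus N[C])\cup C,\qquad\beta_C=\mathbb E\big(z^{\omega^C}\mid Q_C\big).$$
Draw independent sets $\omega_j$, conditioned on $Q_{C_j}$. Then
$$z^X\prod_jz^{\omega_j}=\frac{z^+}{z^-}\prod_jz^{\omega_j^{C_j}}.$$
Here $z^+$ lists the small components of $X$ and, for each $j$, the components of $\omega_j$ that meet $N[C_j]$. The monomial $z^-$ lists the pieces of the latter components that remain after $N[C_j]$ is removed.

All listed clusters are small. If $C'$ is listed on account of $j$ and $v\in N[C']$, then $v$ is within distance $L+1$ of $C_j$. For a given $v$ this allows $\lesssim1$ indices $j$. Each such index, and $X$ itself, contributes at most $1+\deg v\lesssim1$ such clusters to each list. So Lemma 3 applies to both lists, and $\|z^+-z^-\|_{(2k+2)}\lesssim\sqrt{n/k}$.

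Averaging over the $\omega_j$ and using (6), we obtain
$$\Big\|z^X\mu^n-\mu^{n-r}\prod_j\beta_{C_j}\Big\|_{(2k+2)}\lesssim\sqrt{n/k}.\tag{7}$$

**Step 3: Averaging over the large components.** Now let $X$ be random. Reveal each large component $C$ of $X$ at an independent exponential time of rate $|C|$. Let $\mathcal F_t$ record the components revealed by time $t$, together with their times. Let $U=U_t$ be the set of vertices outside their closed neighborhoods. Define
$$g_t(\omega)=\exp\big(-t\cdot\#\{\text{vertices in large components of }\omega\}\big),\qquad\Psi_t(A)=\mathbb Eg_t(\omega\cap A).$$
Given $\mathcal F_t$, the law of $X\cap U$ is that of $\omega\cap U$ reweighted by $g_t/\Psi_t(U)$. A large cluster $C\subseteq U$ is therefore revealed at the conditional rate
$$\nu_t(C)=|C|e^{-t|C|}\,q^{|C|}(1-q)^{|\partial C\cap U|}\,\frac{\Psi_t(U\setminus N[C])}{\Psi_t(U)}.$$

On $Q_C$ we have $g_t(\omega\cap U)=g_t(\omega\cap(U\setminus N[C]))$. Both this last function and $\mathbf 1_{Q_C}$ are decreasing in $\omega$. Harris's inequality [12], which says that decreasing functions of independent variables are positively correlated, gives
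$$\Psi_t(U)\ge\mathbb P(Q_C)\,\Psi_t(U\setminus N[C]).$$
Call a large cluster $C\subseteq U$ *admissible* if it is tame and $|\partial C\setminus U|\le K_1$. We have shown that
$$\nu_t(C)\lesssim e^{-t}\pi(C)\qquad\text{for admissible }C.\tag{8}$$

Write $\beta_C=[b_C]$, where $b_C$ is the density of $\omega^C$ given $Q_C$, relative to the law of $\omega$. Without the conditioning, $\omega^C$ has the law of $\omega$ given that $C$ is a component. Hence
$$0\le b_C\le n^\delta\,\mathbf 1\{C\text{ is a component}\}/\pi(C).$$
Moreover, $b_C$ depends only on the vertices within distance $L+1$ of $C$. Treat the rates as constants and take the variance over a fresh $\omega$. Then (8) gives
$$\operatorname{Var}\sum_{C\text{ adm.}}\nu_t(C)b_C\lesssim e^{-2t}\,\mathbb E\,\#\{(C,C')\text{ tame components of }\omega:\operatorname{dist}(C,C')\le2L+2\}\lesssim e^{-2t}n.$$
By (5),
$$\Big\|\sum_{C\text{ adm.}}\nu_t(C)(\beta_C-\mu)\Big\|_{(k)}\lesssim e^{-t}\sqrt{n/k}.\tag{9}$$

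Define a random probability measure $\Gamma_t$ as follows. Start from $\Gamma_0=\mu^n$. Whenever a component $C$ is revealed that was admissible just before, replace one factor $\mu$ by $\beta_C$. This process is adapted and jumps at most $n$ times, so
$$\mathbb E\Gamma_\infty-\mu^n=\int_0^\infty\mathbb E\Big[\frac{\Gamma_t}{\mu}\sum_{C\text{ adm.}}\nu_t(C)(\beta_C-\mu)\Big]dt.$$
Here $\Gamma_t/\mu$ is the probability measure obtained by omitting one factor $\mu$. Such a factor remains whenever the sum is nonempty. By (9),
$$\|\mathbb E\Gamma_\infty-\mu^n\|_{(k)}\lesssim\sqrt{n/k}.$$

If $X$ is regular, every revealed component is admissible, so $\Gamma_\infty=\mu^{n-r}\prod_j\beta_{C_j}$. Averaging (7) over $X$ now yields
$$\|\mu^{n+1}-\mu^n\|_{(2k+2)}\le2\,\mathbb P(X\text{ is not regular})+n^{c\delta}\sqrt{n/k}.$$
Take $k=\lceil n^{1+\eta/2}\rceil$ and $\delta<\eta/(4c)$. With $m_0=n+2k+2$, we conclude that $\|\mu^{m_0+1}-\mu^{m_0}\|=o(1)$.

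**Step 4: Passing to all $m$.** We use the argument behind the zero–two law of Ornstein and Sucheston [13]. For large $n$, both $\mu^{m_0}$ and $\mu^{m_0+1}$ dominate $\rho/2$ for some probability measure $\rho$. Then $\mu^{m_0+1}$ dominates both $\rho/2$ and $\rho\mu/2$, and hence their average. So there is a probability measure $\rho'$ with
$$\mu^{m_0+1}=\tfrac12\,\rho\,\tfrac{1+\mu}{2}+\tfrac12\rho'.$$
Unimodality of the binomial coefficients gives $\|(\mu-1)(\frac{1+\mu}2)^b\|\le2/\sqrt{b+1}$. Let $J=\lfloor m/(m_0+1)\rfloor$ and $b\sim\mathrm{Bin}(J,1/2)$. Expanding the $J$th power, we find for large $n$ that
$$\|\mu-1\|_{(m)}\le\mathbb E\frac2{\sqrt{b+1}}\le\sqrt{\frac8{J+1}}\le\sqrt{\frac{8(m_0+1)}m}\le\sqrt{\frac{n^{1+\eta}}m}.\qquad\square$$

### B.3 Information Carried by the Outliers

Pass to a subsequence along which $(2h+1)/\sigma\to u\in[0,\infty]$. If $u=\infty$, the bound is trivial, and Theorem 1 shows that it is attained. So assume $u<\infty$. Then $\sigma$ is bounded below, and $m=\Omega(\bar E)=\Omega(n^{1+\eta})$.

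Fix an integer $J$ and put $\Delta_j=j(2h+1)$ for $0\le j\le J$. These shifts are $O(\sigma)=o(\sqrt m)$.

Let $\mathbb P'_j$ be the hybrid model in which the objects and correct maps come from a universe of size $m$, while the outliers, given the object sizes, are drawn as for a universe of size $m+\Delta_j$. Proposition 1, applied with $\eta/2$, gives
$$d_{\rm TV}(\mathbb P_{m+\Delta_j},\mathbb P'_j)\le o(1)+\Delta_j\sqrt{n^{1+\eta/2}/m}=o(1).\tag{10}$$

It remains to compare the hybrids. Condition on the graphs, objects and correct maps. W.h.p. there are $(1+o(1))\bar E$ outliers, and $m_i=(1+o(1))mq$ uniformly in $i$.

Between objects of sizes $a$ and $b$, a specified outlier with $T$ matches has probability
$$\frac{(m-a)!\,(m-b)!}{(m-a-b+T)!\,m!}.$$
Put $y=(m-a)(m-b)/m$ and $W_e=T-ab/m$. The log-likelihood ratio of this edge, for $m+\Delta$ against $m$, is exactly
$$\sum_{l=1}^{\Delta}\Big[\log\Big(1-\frac{l\,ab}{m(y+l)(m+l)}\Big)-\log\Big(1+\frac{W_e}{y+l}\Big)\Big].\tag{11}$$

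Under $\mathbb P'_0$, the $W_e$ are independent centered hypergeometric variables with variance $(1+o(1))mq^2(1-q)^2$. Hoeffding's inequality gives $\mathbb EW_e^4=O(m^2)$ and, w.h.p., $\max_e|W_e|=o(m)$. Summing over the outliers, we get
$$Z_n:=-\frac{\sum_eW_e}{q(1-q)\sqrt{m\bar E}}\Rightarrow Z\sim N(0,1),\qquad\sum_eW_e^2=(1+o_{\mathbb P}(1))\bar Emq^2(1-q)^2.$$

Now sum (11) over the outliers with $\Delta=\Delta_j$. Up to $o_{\mathbb P}(1)$, there are three contributions:

- the first logarithm contributes $-\Delta(\Delta+1)/(2\sigma^2)$;
- the linear term of the second contributes $\Delta Z_n/\sigma$;
- the rest of the second contributes $\Delta/(2\sigma^2)$.

The likelihood ratios $\Lambda_j$ of $\mathbb P'_j$ to $\mathbb P'_0$ therefore converge jointly to $\exp(juZ-j^2u^2/2)$. These limits have mean one. So the $\Lambda_j$ are uniformly integrable, and the singular parts have mass $o(1)$.

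The events $A_j=\{|\hat m-m-\Delta_j|\le h\}$ are disjoint. With $\varphi=\Phi'$, it follows from (10) that
$$\sum_{j=0}^J\mathbb P_{m+\Delta_j}(A_j)\le\mathbb E\max_j\Lambda_j+o(1)\longrightarrow\int\max_j\varphi(x-ju)\,dx=1+J\big(2\Phi(u/2)-1\big).$$
Dividing by $J+1$ and letting $J\to\infty$ proves the bound.

For attainment, note that $H$ has $O_{\mathbb P}(n)=o_{\mathbb P}(\bar E)$ edges. By (3), they contribute $o_{\mathbb P}(\sqrt{m\bar E})$ to $W$. Hence (4) gives $(\tilde m-m)/\sigma=Z_n+o_{\mathbb P}(1)$, and rounding yields the stated probability. The same argument applies to every sequence $m'\in[m,m+\sqrt m]$. $\square$

## Appendix C: Proof of Theorem 3

We use two known facts about $G(N,p)$ with $Np\to c>1$. Let $\zeta(c)$ be the positive solution of $\zeta=1-e^{-c\zeta}$. The *excess* of a graph is its number of edges minus its number of vertices.

- **Fact 1** (a consequence of the large deviation principle in [14]). There is $x(c)>0$ such that, for each $\tau>0$, the following holds with probability $1-e^{-\Omega(N)}$. One component has at least $(\zeta(c)-\tau)N$ vertices and excess at least $x(c)N$. All other components have fewer than $\tau N$ vertices.
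- **Fact 2** (see [15]). W.h.p. all but $o(N)$ vertices lie in the giant component or in tree components of size $O(\log N)$. The distance between two random vertices of the giant is $(1+o_{\mathbb P}(1))\log N/\log c$.

**Step 1: The retained maps.** If a cycle contains an outlier, the composition of the underlying full permutations is uniform. It has at least $t$ fixed points with probability at most $1/t!$.

If instead the cycle lies in $H$, its number of fixed points is binomial with mean at least $mq^\ell\ge m/n\ge\log^3n$.

There are $e^{O(\log^2n)}$ cycles to test. By a union bound, w.h.p. the retained maps are exactly the edges of
$$\hat H:=\{e\in H:\ e\text{ lies on a cycle of }H\text{ of length at most }\ell\}.$$
It remains to show that every $\hat H[V_s]$ has exactly one component with at least $\gamma n$ vertices. Since $\log m=o(n)$, w.h.p. $|V_s|=(q+o(1))n$ for all $s$. We condition on such sets.

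**Step 2: Bounded degree.** Suppose that $D$ converges to a finite limit larger than $1/q$. Apply Fact 2 to $H-uv$. With probability $1-o(1)$, a given edge $uv$ either lies outside the 2-core of $H$, or lies on a cycle of length $(1+o(1))\log n/\log D\le\ell$. Thus w.h.p. only $o(n)$ edges of the 2-core are missing from $\hat H$. Delete these edges from $H$, and call the result $H^\circ$.

Fact 1 survives such deletions, as in the robustness results of [16]. Indeed, let $\mathcal B$ be any family of graphs and let $p=D/n$. The probability that deleting some $j_0=o(n)$ or fewer edges produces a graph in $\mathcal B$ is at most
$$\mathbb P(\mathcal B)\sum_{j\le j_0}\binom{n^2}{j}\Big(\frac p{1-p}\Big)^j=\mathbb P(\mathcal B)\,e^{o(n)}.$$
A union bound over $s$ shows that w.h.p. every $H^\circ[V_s]$ satisfies the conclusion of Fact 1.

A path between two vertices of the 2-core stays in the 2-core. So the components of $\hat H[V_s]$, apart from singletons, are the intersections of the components of $H^\circ[V_s]$ with the 2-core of $H$. This has three consequences, each holding w.h.p. for all $s$.

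(i) For each fixed $\gamma>0$, at most one component of $\hat H[V_s]$ has $\gamma n$ or more vertices.

(ii) Some component has at least $\gamma_0n$ vertices, where $\gamma_0>0$ depends only on $q$ and $\lim D$. To see this, note that the 2-core of the giant of $H^\circ[V_s]$ is connected, lies in $\hat H$, and has at least $x'n$ edges for a constant $x'>0$. The probability that some $\lceil\gamma_0n\rceil$ vertices span that many edges of $H$ is at most $2^n(e\gamma_0^2D/x')^{x'n}$. This tends to zero for small $\gamma_0$.

(iii) For each fixed $\gamma>0$, if $\lim D$ is large enough, one component misses fewer than $\gamma n$ vertices of $V_s$. This is because $\zeta(Dq)$ and the limiting fraction of vertices in the 2-core both tend to one as $D\to\infty$.

**Step 3: General degree.** The graph $\hat H$ is increasing in $H$. Let $\gamma$ be the constant $\gamma_0$ for degree $(1+\varepsilon)/q$. Coupling $H$ with a subgraph of that degree gives a component with at least $\gamma n$ vertices in every $\hat H[V_s]$.

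For uniqueness, pass to a subsequence. If $D$ converges, use (i). If $D\to\infty$, apply (iii) to a subgraph of large constant degree. $\square$

## Appendix D: Proof of Theorem 4

**(a)** Between objects of sizes $a$ and $b$, let the outlier be a uniformly random matching of size $\min(a,b)$ with probability $\max(a,b)/m$, and let it be empty otherwise. Each match then has probability $1/m$.

Fix $j$ and compare universe sizes $m$ and $m+j$. By Proposition 1 with $\eta/2$, the laws of the objects and correct maps differ by $o(1)$ in total variation.

Given typical object sizes, the two laws of each outlier differ only through a Bernoulli parameter. This parameter is $q+o(1)$ and changes by $O(1/m)$. The total Kullback–Leibler divergence is therefore $O(n^2/m^2)=o(1)$.

Thus $d_{\rm TV}(\mathbb P_m,\mathbb P_{m+j})=o(1)$. For every fixed $J$ this gives $\sum_{j=0}^J\mathbb P_{m+j}(\hat m=m+j)\le1+o(1)$, which proves the claim.

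**(b)** A *transversal* is a set of points with at most one point in each object. Call it *dense* if it has at most $1.01qn$ points and spans at least $0.4Dq^2n$ matches. The estimator outputs the largest number of pairwise disjoint dense transversals.

For $D$ large, Chernoff bounds and union bounds show that w.h.p.
$$\big||V_s|-qn\big|\le0.01qn\ \text{ for all }s,\qquad\Big|e_H(A)-\frac{D|A|^2}{2n}\Big|\le0.01Dq^2n\ \text{ for all }A\subseteq[n].$$
In particular, the copies of each element form a dense transversal, so the output is at least $m$.

The possible outlier matches inside a fixed transversal belong to distinct maps. They are therefore independent, and each has probability $1/m$. Let $c=2(1+\eta)/\eta$. The probability that some transversal spans $cn$ or more of them is at most
$$(m+1)^n\Big(\frac{en}{2cm}\Big)^{cn}\le(m+1)^nm^{-2n}=o(1).$$

Consider a transversal with at most $1.01qn$ points, of which at most $0.6qn$ are copies of any one element. Its elements can be divided into two groups with at most $0.7qn$ points each. The squares of the two group sizes sum to less than $0.6q^2n^2$. Correct matches stay within a group, so the transversal spans at most $0.32Dq^2n+cn$ matches. For large $D$ it is not dense.

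Every dense transversal thus contains more than half of the copies of some element. At most $m$ of them can be pairwise disjoint. $\square$

## Appendix E: Proofs of Auxiliary Lemmas

### E.1 Proof of Lemma 1

Note that $D\le1/q$.

**(a)** In a breadth-first search, a level of size $s$ is followed by one of size at most $2s/q+20\log n$, except with probability $n^{-3}$. Hence w.h.p. all balls of radius $2L+2$ have size $O((2/q)^{2L}\log n)\lesssim1$.

**(b)** For a cluster $C$, let $\mathcal T(C,\omega)$ be the union of $N[C]$ with all sets $N[C']$ that meet $N[C]$, where $C'$ ranges over the components of $\omega$. This set is connected.

*Size.* Let $H,X,\omega$ be independent, with $X$ distributed as $\omega$. Let $C$ be the component of $X$ at a given vertex.

Discover $N[C]$ by exposing the edges at that vertex and at each subsequently discovered vertex of $X$. The number of vertices discovered is dominated by the total size $\tau$ of the following branching process. The root is fertile, each fertile individual has $\mathrm{Bin}(n,D/n)$ children, and each child is fertile with probability $q$. Since $Dq\le1-\varepsilon$, the variable $\tau$ has an exponential tail, uniformly in $n$.

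Next expose the edges at every vertex of $\partial C$, and continue from each newly discovered vertex of $\omega$. This discovers all of $\mathcal T(C,\omega)$. Its size is dominated by a sum of $\tau$ independent copies of $\tau$, which again has an exponential tail. The same holds for $\mathcal T(C,X)$, because the membership in $X$ of a newly discovered vertex has not yet been exposed.

Choose $K$ large, and apply a union bound and Markov's inequality. W.h.p. over $(H,X)$, every component $C$ of $X$ satisfies
$$|\mathcal T(C,X)|\le K\log n,\qquad\mathbb P_\omega\big(|\mathcal T(C,\omega)|\le K\log n\big)\ge1/2.\tag{12}$$

*Few cycles.* The expected number of connected $s$-sets that span at least $s-1+R$ edges is at most
$$\binom ns s^{s-2}s^{2R}(qn)^{-(s-1+R)}\le n(e/q)^s\big(s^2/(qn)\big)^R.$$
So, for a large constant $R$, w.h.p. every connected set of at most $K\log n$ vertices has cycle rank at most $R$.

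Give each vertex $v$ the weight $1+\deg v$. Within such a set, the vertices whose neighbors all lie in the set have total weight at most $4K\log n$. Every large cluster has weight greater than $L$. Put $K_1=R+\lceil4K/\delta\rceil$.

*Shared boundaries.* Apply these bounds to $\mathcal T(C,X)$. The number $r$ of other large components adjacent to $\partial C$ is at most $4K/\delta$. If $w$ vertices of $\partial C$ are adjacent to them, then $\mathcal T(C,X)$ has cycle rank at least $w-r$. Hence $w\le K_1$.

*Tameness.* Suppose that $|\mathcal T(C,\omega)|\le K\log n$, and consider the components of $\omega$ that meet $N[C]$. Deleting at most $R$ of their vertices leaves a forest.

Root each tree of this forest. Repeatedly delete a lowest vertex whose subtree has weight greater than $L$, and set aside the subtrees of its children. After at most $4K/\delta$ such deletions, all pieces are small. This maps $\omega$ to a set $\tilde\omega\in Q_C$ by at most $K_1$ deletions.

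The components of $\omega$ that meet $N[C]$ are found by a fixed search that queries at most $K\log n$ vertices. We can recover $\omega$ from $\tilde\omega$ by specifying the queries whose answers were changed. So each $\tilde\omega$ has at most $(1+K\log n)^{K_1}$ preimages. Each deletion multiplies the probability of a set by at least $1-q$. By (12),
$$\mathbb P(Q_C)\ge\tfrac12(1-q)^{K_1}(1+K\log n)^{-K_1}\ge n^{-\delta}$$
for large $n$.

Thus $X$ is regular w.h.p. over $(H,X)$. Markov's inequality gives the statement conditional on $H$. $\square$

### E.2 Proof of Lemma 2

Let $F_s$ be the average of $\beta^s\prod_{j\notin I}\alpha_j$ over all $I\subseteq[r]$ of size $s$. Then $F_0=\prod_j\alpha_j$ and $F_r=\beta^r$. Removing a uniform member from a uniform $s$-set gives a uniform $(s-1)$-set, so
$$F_{s-1}-F_s=\mathbb E_{|I|=s}\Big[\beta^{s-1}\prod_{j\notin I}\alpha_j\cdot\frac1s\sum_{j\in I}(\alpha_j-\beta)\Big].$$
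This difference has seminorm at most $a/\sqrt s$. Summing over $s\le r$ proves the lemma. $\square$

### E.3 Proof of Lemma 3

For a small cluster $C$, define
$$u_C=\frac{\mathbf 1\{\omega\cap N[C]=\emptyset\}}{(1-q)^{|N[C]|}},\qquad u'_C=\frac{\mathbf 1\{\omega\cap N[C]=C\}}{\pi(C)}.$$
Both functions have mean one, are $\lesssim1$, and depend only on $N[C]$. Since $[u'_C]=z_C[u_C]$,
$$(z_C-1)\mu=[u'_C-u_C]+(z_C-1)[1-u_C].\tag{13}$$
By (5), this first gives $\|z_C-1\|_{(k+1)}\lesssim k^{-1/2}$.

Now sum (13) over the clusters $C_j$ with $j\in I$. Each $N[C_j]$ meets $\lesssim1$ of the others, so $\sum_{j\in I}(u'_{C_j}-u_{C_j})$ has variance $\lesssim|I|$. The last term of (13) is a product of two factors, each of seminorm $\lesssim k^{-1/2}$. Therefore
$$\Big\|\sum_{j\in I}(z_{C_j}-1)\Big\|_{(2k+2)}\lesssim\sqrt{|I|/k}+|I|/k\lesssim\sqrt{|I|/k},$$
where we used $r\lesssim n\le k$. Lemma 2 with $\beta=1$ completes the proof. $\square$

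## References

[1] Y. Chen, L. Guibas and Q. Huang, "Near-optimal joint object matching via convex relaxation," ICML 2014; arXiv:1402.1473.

[2] S. Ling, "Near-optimal performance bounds for orthogonal and permutation group synchronization via spectral methods," arXiv:2008.05341.

[3] D. Nguyen and A. Y. Zhang, "A novel and optimal spectral method for permutation synchronization," arXiv:2303.12051.

[4] V. Huroyan and G. Lerman, "Recovery theory for projected power iterations in permutation synchronization," arXiv:2609.09502.

[5] Y. Chen, C. Suh and A. Goldsmith, "Information recovery from pairwise measurements," arXiv:1504.01369.

[6] C. Zach, M. Klopschitz and M. Pollefeys, "Disambiguating visual relations using loop constraints," CVPR 2010.

[7] S. Li, Y. Shi and G. Lerman, "Fast, accurate and memory-efficient partial permutation synchronization," arXiv:2203.16505.

[8] C. M. Le and E. Levina, "Estimating the number of communities by spectral methods," *Electron. J. Stat.* 16, 2022.

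[9] C. Rush, F. Skerman, A. S. Wein and D. Yang, "Is it easier to count communities than find them?" ITCS 2023.

[10] Z. E. Schnabel, "The estimation of the total fish population of a lake," *Amer. Math. Monthly* 45, 1938.

[11] J. M. Klusowski and Y. Wu, "Estimating the number of connected components in a graph via subgraph sampling," *Bernoulli* 26, 2020.

[12] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proc. Cambridge Philos. Soc.* 56, 1960.

[13] D. Ornstein and L. Sucheston, "An operator theorem on $L_1$ convergence to zero with applications to Markov kernels," *Ann. Math. Statist.* 41, 1970.

[14] A. A. Puhalskii, "Stochastic processes in random graphs," *Ann. Probab.* 33, 2005.

[15] R. Durrett, *Random Graph Dynamics*, Cambridge University Press, 2007.

[16] M. J. Luczak and C. McDiarmid, "Bisecting sparse random graphs," *Random Structures Algorithms* 18, 2001.
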